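# ON THE SAMPLE SIZE OF MONTE CARLO APPROXIMATIONS OF STOCHASTIC PROGRAMS WITH RANDOM RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Monte Carlo approximations of two-stage stochastic programs in which only the right-hand side $Y\in\mathbb R^n$ is random. The recourse function is $L$-Lipschitz, and first stage decisions shift the right-hand side by at most $R$ in the Euclidean norm. Neither convexity nor separability is assumed. General estimates require a sample size linear in $n$ to reach accuracy $\varepsilon LR$. We show that, for mixtures of log-concave distributions, $n$ can be replaced, up to powers of $\log n$, by an effective dimension computed from the distribution alone. In particular, for fixed $\varepsilon$ and $R$, a sample of size $O(\log^3 n)$ suffices if the components of $Y$ are independent and have densities of uniformly bounded variation. For isotropic log-concave distributions and $R\le1$ we prove a converse: the effective dimension determines the worst case sample size, up to logarithmic factors and a polynomial change of accuracy. By contrast, independent two-point components can require a sample size of order $n$, even with convex piecewise linear recourse. The main tool is an extension of the matrix Hoeffding inequality to nonlinear Lipschitz mappings of a normal vector.

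**Key words.** Two-stage stochastic programming, Monte Carlo simulation, sample size, log-concave distributions, matrix concentration

**AMS subject classifications.** 90C15, 60E15, 52A23

## 1. Introduction.

This paper is concerned with stochastic programs of the form
$$
\operatorname*{Min}_{x\in\Theta}\ \big\{f(x):=f_0(x)+\mathbb E\,Q(Y-Tx)\big\}, \tag{1.1}
$$
where $\Theta\subset\mathbb R^m$, $T$ is an $n\times m$ matrix and $Y$ is an integrable random vector in $\mathbb R^n$. We assume throughout that $Q$ is $L$-Lipschitz in the Euclidean norm, that $\|Tx\|\le R$ on $\Theta$, and that the optimal value is finite. Otherwise $Q$, $f_0$ and $\Theta$ are arbitrary, so first stage variables may be integer. Linear programs with complete fixed recourse and random right-hand side are the standard instance. An i.i.d. sample $Y^1,\dots,Y^N$ gives the approximating problem
$$
\operatorname*{Min}_{x\in\Theta}\ \Big\{\hat f_N(x):=f_0(x)+N^{-1}\sum_{j=1}^N Q(Y^j-Tx)\Big\}. \tag{1.2}
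$$
We ask how fast $N$ has to grow with $n$ for all optimal solutions of (1.2) to be $\varepsilon LR$-optimal in (1.1).

The question goes back to Shapiro and Homem-de-Mello [18]. Their leading example is the median problem, in which $Q$ is the $\ell_1$ norm, $T=I$, and $Y$ has independent discrete components. There the required sample size is logarithmic in $n$. Their experiments led them to suggest that fast convergence does not depend on the separability of that example. Later computations also found modest samples adequate for large problems [10].

The general theory does not predict this. Covering arguments give sample sizes proportional to the dimension or to the metric entropy of the feasible set [8], [14], [17]. For general convex Lipschitz integrands, linear dependence on the dimension is necessary and sufficient for the sample average method (Feldman [7], Carmon, Livni and Yehudayoff [3]; see also [1], [16]). Without convexity it is necessary for every method [5]. The entropy-free estimates of [11], [16] require strong convexity, either present in the problem or added by regularization. None of these results exploits the fact that in (1.1) the decision acts by *translating* the random vector.

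We show that, for (1.1), what matters is whether a small translation of $Y$ can be detected. Let $\gamma$ be an independent standard normal vector, and try to recover it from a perturbed observation:
$$
\hat\gamma:=\mathbb E[\gamma\mid Y+\sqrt h\,\gamma],\qquad K_h:=\mathbb E[\hat\gamma\hat\gamma^{\top}]. \tag{1.3}
$$
The eigenvalues of $K_h$ lie in $[0,1]$. If $Y$ is uniform on the vertices of the unit cube, a small perturbation is recovered by rounding, and $K_h\to I$ as $h\to0$. If $Y$ is uniform on the solid cube, only components near the boundary reveal anything, and $\|K_h\|=O(\sqrt h)$ for all $n$. Let $\kappa_k$ be the $k$-th largest eigenvalue of $K_h$ at $h=R^2/(4k)$, with $\kappa_k:=0$ for $k>n$. We call
$$
k(\eta):=\min\{k\ge1:\ \kappa_k\le\eta\} \tag{1.4}
$$
the *effective dimension*.

Our main result is that, for log-concave $Y$, a sample of size
$$
C\varepsilon^{-6}\big[k(c\varepsilon^2)\log (3n)+\log^3(3n)\big]
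$$
suffices for every problem (1.1). The same holds for mixtures of log-concave distributions if in (1.3) we also condition on the mixing variable. For isotropic log-concave $Y$ and $R\le1$, a sample size proportional to the effective dimension is also necessary. The estimates concern dependence on $n$. We do not claim that the powers of $\varepsilon$ are optimal, and the gain is greatest when $R$ is moderate relative to the spread of a component of $Y$.

In section 2 we prove a uniform law of large numbers for Lipschitz mappings. Section 3 contains the upper and lower estimates of the sample size. Section 4 treats particular distributions, including a discrete one for which the logarithmic growth seen in [18] fails without separability. Section 5 gives conclusions.

We write $C,c$ for positive absolute constants, which may change from line to line, and put $\ell:=\log(3n)$. The Euclidean ball of radius $R$ is $B_R$. For matrices, $\|\cdot\|$ is the operator norm. We set $P_t\Psi(z):=\mathbb E\,\Psi(z+\sqrt t\gamma)$. A distribution is *isotropic* if it has zero mean and identity covariance.

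## 2. Uniform convergence for Lipschitz mappings.

Let $\omega$ be a random element, and let $\Psi_\omega:\mathbb R^n\to\mathbb R^n$ be a jointly measurable family of 1-Lipschitz mappings. Let $\xi\sim N(0,hI)$ be independent of $\omega$, and define
$$
\Delta(u):=\Psi_\omega(\xi+u)-\Psi_\omega(\xi).
$$
Independent copies $(\omega^j,\xi^j)$ give mappings $\Psi_j$ and $\Delta_j$.

**THEOREM 2.1.** *If $0<h\le R^2$, then*
$$
\mathbb E\sup_{u\in B_R}\Big\|N^{-1}\sum_{j=1}^N\Delta_j(u)-\mathbb E\Delta(u)\Big\|\le \frac{CR}{\sqrt N}\Big(\sqrt\ell\,\log(3nN)+\frac R{\sqrt h}\Big). \tag{2.1}
$$

For linear mappings and $h=R^2$ this is, up to a logarithm, the matrix Hoeffding inequality. Without the normal vector $\xi$, uniform convergence can require $N$ of order $n$ even for real valued functions [7].

We need two lemmas. The first is a known form of the noncommutative Khintchine inequality (cf. [21]), and we recall its short proof.

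**LEMMA 2.2.** *Let $W^a$ be finitely many independent standard Brownian motions. Let $A_a(s)$ be predictable $n\times n$ matrices with $\sum_aA_aA_a^\top\preceq vI$ and $\sum_aA_a^\top A_a\preceq vI$. Then, for every integer $p\ge\ell$,*
$$
\Big(\mathbb E\Big\|\sum_a\int_0^1A_a\,dW^a\Big\|^{2p}\Big)^{1/(2p)}\le C\sqrt{pv}.
$$
*In particular, this bound applies to a sum of constant matrices with independent standard normal coefficients.*

*Proof.* Replace each $A_a$ by the symmetric $2n\times2n$ matrix with off-diagonal blocks $A_a$ and $A_a^\top$. Let $M_s$ be the integral up to time $s$, and put $\phi(s):=\mathbb E\operatorname{tr}M_s^{2p}$. Diagonalizing $M$ and using the weighted arithmetic-geometric mean inequality gives $\operatorname{tr}(AM^qAM^{2p-2-q})\le\operatorname{tr}(A^2M^{2p-2})$. By Itô's formula and Hölder's inequality,
$$
\phi'\le p(2p-1)v\,\mathbb E\operatorname{tr}M_s^{2p-2}\le p(2p-1)v(2n)^{1/p}\phi^{1-1/p}.
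$$
Hence $\phi(1)^{1/p}\le(2p-1)v(2n)^{1/p}$. ∎

The second lemma is the main step. Its proof perturbs a sample dependent point by normal noise to limit the information it carries, as in [4], [13]. The perturbation follows the path used in Eldan's stochastic localization [6], where an operator norm is likewise controlled through a matrix martingale.

**LEMMA 2.3.** *Let $\Psi_1,\dots,\Psi_N:\mathbb R^n\to\mathbb R^n$ be deterministic and 1-Lipschitz, and let $J_j$ be the Jacobian of $P_t\Psi_j$, $t>0$. For independent standard normal vectors $\gamma_j$,*
$$
\mathbb E\sup_{u\in B_R}\Big\|\sum_{j=1}^N\big[J_j(u)-J_j(0)\big]\gamma_j\Big\|\le CR\sqrt{N\ell/t}. \tag{2.2}
$$
*The same holds with $J_j^\top$ in place of $J_j$.*

*Proof.* By rescaling we may take $t=2$. For $s\in[0,1]$ let $J_j^s$ be the Jacobian of $P_{2-s}\Psi_j$. Then $\|J_j^s\|\le1$. The derivative of $J_j^s$ is the three-index array
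$$
\partial_a\partial_b(P_{2-s}\Psi_j)_d(z)=(2-s)^{-1/2}\,\mathbb E\big[\zeta_a\,\partial_b(\Psi_j)_d(z+\sqrt{2-s}\,\zeta)\big],
$$
where $\zeta$ is standard normal. This array has the following property.

$(*)$ *Its contraction with a unit vector in any one of the three indices has Frobenius norm at most one.*

Indeed, contraction in $b$ or $d$ gives a matrix $\mathbb E[\zeta Z^\top]$ with $\|Z\|\le1$, and Bessel's inequality applies. The index $a$ is symmetric with $b$. Property $(*)$ is unchanged by transposing $J_j^s$, so the argument below proves both assertions.

Write $\Gamma:=(\gamma_1,\dots,\gamma_N)$. It suffices to bound
$$
S:=\mathbb E\sum_j\big\langle U,[J_j(X)-J_j(0)]\gamma_j\big\rangle
$$
for finitely valued functions $X\in B_R$ and $U\in B_1$ of $\Gamma$. Take an independent standard Brownian motion $W$ in $\mathbb R^n$ and set
$$
\theta_s:=sX+W_s,\qquad M_j:=\int_0^1\partial_XJ_j^s(\theta_s)\,ds,
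$$
where $\partial_X$ is the derivative in the direction $X$. Since $P_sJ_j^s=J_j$,
$$
\mathbb E[M_j\mid\Gamma]=\int_0^1\partial_XJ_j(sX)\,ds=J_j(X)-J_j(0).
$$
Thus $S=\mathbb E\sum_j\langle U,M_j\gamma_j\rangle$.

Given $\Gamma$, the law of the path $\theta$ has relative entropy $\|X\|^2/2$ with respect to Wiener measure. The mutual information of $\Gamma$ and $\theta$ is therefore at most $R^2/2$. Talagrand's inequality [20] says that a law with relative entropy $D$ with respect to the standard normal law can be coupled with it at mean square distance at most $2D$. Apply this to the conditional law of $\Gamma$ given $\theta$. We obtain a standard normal $\Gamma'=(\gamma'_1,\dots,\gamma'_N)$, *independent of $\theta$*, such that
$$
\mathbb E\|\Gamma-\Gamma'\|^2\le R^2. \tag{2.3}
$$

We split $\gamma_j=\gamma'_j+(\gamma_j-\gamma'_j)$. Let $H_s$ be the matrix of the linear mapping $y\mapsto\sum_j\partial_yJ_j^s(\theta_s)\gamma_j'$. Given $\theta$, it is a sum of constant matrices with independent normal coefficients. By $(*)$, Lemma 2.2 applies with $v=N$, so
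$$
\mathbb E\sum_j\langle U,M_j\gamma'_j\rangle\le R\int_0^1\mathbb E\|H_s\|\,ds\le CR\sqrt{N\ell}. \tag{2.4}
$$

For the other part, apply Itô's formula conditionally on $\Gamma$. Since $J_j^s$ solves the backward heat equation,
$$
M_j=J_j^1(\theta_1)-J_j^0(0)-\sum_a\int_0^1\partial_aJ_j^s(\theta_s)\,dW^a_s.
$$
By $(*)$ and Lemma 2.2 with $v=1$, we have $\mathbb E\|M_j\|^2\le C\ell$. The Cauchy–Schwarz inequality and (2.3) now give
$$
\mathbb E\sum_j\langle U,M_j(\gamma_j-\gamma_j')\rangle\le CR\sqrt{N\ell}.
$$
Together with (2.4), this proves (2.2). ∎

**Proof of Theorem 2.1.** First condition on $\omega^1,\dots,\omega^N$. Put $r:=\lceil\log_2(nN)\rceil$ and $t_i:=2^{-i}h$. Write $\xi^j$ as a sum of independent centered normal vectors with covariances $t_1I,\dots,t_rI$ and one more with covariance $t_rI$. Let $V_i^j$ be the sum of the first $i$ of them, and define
$$
F_i(u):=\sum_j\big[P_{t_i}\Psi_j(V_i^j+u)-P_{t_i}\Psi_j(V_i^j)\big],\qquad i=0,\dots,r.
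$$
Then $F_{i-1}$ is the expectation of $F_i$ over the $i$-th summands.

The Maurey–Pisier inequality [15] states that, for a smooth Lipschitz mapping $F$ into a Banach space and i.i.d. centered normal vectors $\zeta,\zeta'$,
$$
\mathbb E\|F(\zeta)-\mathbb EF(\zeta)\|\le\tfrac\pi2\,\mathbb E\|DF(\zeta)\zeta'\|.
$$
Apply it to the $i$-th summands, with the supremum norm over $B_R$. Given $\zeta$, the right side is $\frac\pi2\sqrt{t_i}$ times the left side of (2.2) for $t=t_i$ and the mappings $\Psi_j(V_i^j+\cdot)$. Hence
$$
\mathbb E\sup_{B_R}\|F_i-F_{i-1}\|\le CR\sqrt{N\ell}. \tag{2.5}
$$
The Lipschitz property also gives
$$
\mathbb E\sup_{B_R}\Big\|\sum_j\Delta_j-F_r\Big\|\le4N\sqrt{nt_r}\le4R\sqrt N. \tag{2.6}
$$

It remains to compare $F_0/N$ with its expectation $\mathbb E\Delta$. Put
$$
A(z):=N^{-1}\sum_jD\Psi_j(z)-\mathbb E\,D\Psi_\omega(z),
$$
where a Jacobian that does not exist is replaced by zero. Integration along segments shows that
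$$
\sup_{B_R}\|F_0/N-\mathbb E\Delta\|\le R\sup_{u\in B_R}\|P_hA(u)\|.
$$
Let $p:=\lceil\ell+R^2/h\rceil$. Hölder's inequality, applied to the density of $N(u,hI)$ with respect to $\nu:=N(0,hI)$, gives
$$
\|P_hA(u)\|\le \exp\Big\{\frac{R^2}{2h(2p-1)}\Big\}\Big(\int\|A(z)\|^{2p}\,\nu(dz)\Big)^{1/(2p)},\qquad u\in B_R.
$$
For each $z$, symmetrization with normal coefficients and Lemma 2.2 yield $(\mathbb E\|A(z)\|^{2p})^{1/(2p)}\le C\sqrt{p/N}$. Therefore
$$
\mathbb E\sup_{B_R}\|F_0/N-\mathbb E\Delta\|\le CR\sqrt{p/N}.
$$
Combining this with (2.5) and (2.6) proves (2.1). ∎

## 3. Estimates of the sample size.

We return to (1.1) and define
$$
D_N:=\sup_{u\in B_R}\Big|N^{-1}\sum_j\big[Q(Y^j+u)-Q(Y^j)\big]-\mathbb E\big[Q(Y+u)-Q(Y)\big]\Big|.
$$
Every optimal solution of (1.2) is $2D_N$-optimal for (1.1).

**Assumption (A)** There is a random element $\Lambda$ such that, conditionally on $\Lambda$, the vector $Y$ has a log-concave density.

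Under this assumption we take $\gamma$ independent of $(Y,\Lambda)$ and put $\hat\gamma:=\mathbb E[\gamma\mid\Lambda,Y+\sqrt h\gamma]$. The quantities $K_h$, $\kappa_k$ and $k(\eta)$ are then defined as in section 1. For log-concave $Y$ we take $\Lambda$ constant. Note that
$$
K_h=I-h^{-1}\,\mathbb E\operatorname{Cov}(Y\mid\Lambda,\,Y+\sqrt h\gamma). \tag{3.1}
$$

**THEOREM 3.1.** *Suppose that assumption (A) holds. Then, for all positive integers $k$ and $N$,*
$$
\mathbb E D_N\le CLR\left[\sqrt{\kappa_k}+\Big(\frac{k\ell+\ell^3}{N}\Big)^{1/6}\right]. \tag{3.2}
$$

The proof represents $Y$ as a contraction of a normal vector, and replaces translations of $Y$ by translations of that vector. Theorem 2.1 controls the error of this replacement simultaneously for all translations.

**LEMMA 3.2.** *Suppose that assumption (A) holds, and let $h>0$. Then $Y$ has the distribution of $\Phi_\omega(\xi)$, where $\xi\sim N(0,hI)$ is independent of $\omega$, and both $\Phi_\omega$ and $\Psi_\omega:=\mathrm{id}-\Phi_\omega$ are 1-Lipschitz gradients of convex functions. Moreover,*
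$$
\mathbb E\,D\Psi_\omega(\xi)\preceq K_h. \tag{3.3}
$$

*Proof.* Let $\omega:=(\Lambda,Y+\sqrt h\gamma)$. Given $\omega$, the vector $Y$ has a log-concave density with respect to $N(0,hI)$. By Caffarelli's theorem [2], the optimal transport from $N(0,hI)$ to such a law is a 1-Lipschitz gradient $\Phi_\omega$ of a convex function. It can be chosen measurably in $\omega$ [22, Corollary 5.22]. Since $0\preceq D\Phi_\omega\preceq I$, the mapping $\Psi_\omega$ has the stated properties. The Gaussian Poincaré inequality gives
$$
\operatorname{Cov}(Y\mid\omega)\preceq h\,\mathbb E[D\Phi_\omega(\xi)^2\mid\omega]\preceq h\,\mathbb E[D\Phi_\omega(\xi)\mid\omega]\preceq hI. \tag{3.4}
$$
Now (3.3) follows from (3.1). ∎

**Proof of Theorem 3.1.** We may assume that $L=1$. Since $D_N\le2R$, we may also assume that $\alpha:=(k\ell+\ell^3)/N\le1$. Apply Lemma 3.2 with $h=R^2/(4k)$, and realize the sample as $Y^j=\Phi_j(\xi^j)$. In the notation of section 2,
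$$
Y^j+r=\Phi_j(\xi^j+r)+\Delta_j(r),\qquad \|\Delta_j(r)\|^2\le\langle r,\Delta_j(r)\rangle. \tag{3.5}
$$
The inequality is the cocoercivity of a 1-Lipschitz gradient of a convex function.

We first cover $B_R$ by sets on which $\Delta$ is small in the mean. The Jacobian $J$ of $r\mapsto\mathbb E\Delta(r)$ is the Jacobian of $P_h\bar\Psi$, where $\bar\Psi:=\mathbb E[\Psi_\omega-\Psi_\omega(0)]$ is 1-Lipschitz. By (3.3), $J(0)\preceq K_h$. Let $\Pi$ be the orthogonal projection onto the span of $\min\{k,n\}$ leading eigenvectors of $K_h$, and define the seminorm
$$
|y|_*:=2R\|\Pi y\|+\sup_{r\in B_{2R}}\big|\langle y,\mathbb E\Delta(r)-J(0)r\rangle\big|.
$$
For $r\in B_{2R}$ we have $\langle r,K_hr\rangle\le4R^2\kappa_k+2R\|\Pi r\|$, and hence
$$
\langle r,\mathbb E\Delta(r)\rangle\le4R^2\kappa_k+|r|_*. \tag{3.6}
$$
Also $\mathbb E\Delta(r)-J(0)r=\int_0^1[J(sr)-J(0)]r\,ds$. The transposed form of Lemma 2.3, with $N=1$, therefore gives
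$$
\mathbb E|\gamma|_*\le2R\sqrt k+CR^2\sqrt{\ell/h}\le CR\sqrt{k\ell}.
$$

The dual Sudakov inequality [9, section 3.3] states that $B_R$ contains a $\tau$-net for a seminorm $|\cdot|_*$ whose cardinality has logarithm at most $C(R\,\mathbb E|\gamma|_*/\tau)^2$. Take $\tau=\delta R^2$ with $\delta:=\alpha^{1/3}$. We obtain $u_1,\dots,u_M\in B_R$, with
$$
\log M\le Ck\ell/\delta^2,
$$
such that every $u\in B_R$ equals $u_i+r$ for some $i$ and some $r\in B_{2R}$ with $|r|_*\le\delta R^2$.

Next put $Z:=\sup_{r\in B_{2R}}\|N^{-1}\sum_j\Delta_j(r)-\mathbb E\Delta(r)\|$. For each remainder $r$ as above, (3.5) and (3.6) imply
$$
\mathbb E\|\Delta(r)\|^2\le(4\kappa_k+\delta)R^2,\qquad N^{-1}\sum_j\|\Delta_j(r)\|^2\le(4\kappa_k+\delta)R^2+2RZ.
$$
Replacing $Q(Y^j+u_i+r)$ by $Q(u_i+\Phi_j(\xi^j+r))$ changes it by at most $\|\Delta_j(r)\|$. Consequently
$$
D_N\le2\big[(4\kappa_k+\delta)R^2+2RZ\big]^{1/2}+\max_{i\le M}S_i, \tag{3.7}
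$$
where $S_i$ is the supremum, over $r\in B_{2R}$, of the absolute difference between the sample mean and the expectation of
$$
Q(u_i+\Phi_\omega(\xi+r))-Q(\Phi_\omega(\xi)). \tag{3.8}
$$

By Theorem 2.1 with radius $2R$,
$$
\mathbb EZ\le CR\,\frac{\sqrt\ell\log(3nN)+\sqrt k}{\sqrt N}\le CR\alpha^{1/3}.
$$
The last step uses $\log(3nN)=\ell+\log N$ and $\log N\le CN^{1/6}$. The same theorem applies to the real valued 1-Lipschitz functions $Q(u_i+\Phi_\omega(\cdot))$ and controls the increments of (3.8) in $r$. At $r=0$, (3.8) is bounded by $R$, so its sample mean has standard deviation at most $R/\sqrt N$. Thus $\mathbb ES_i\le CR\alpha^{1/3}$.

Finally, (3.8) is bounded by $3R$, so changing one observation changes $S_i$ by at most $6R/N$. The bounded differences inequality gives
$$
\mathbb E\max_iS_i\le CR\alpha^{1/3}+CR\sqrt{(\log M)/N}\le CR\alpha^{1/6}.
$$
Taking expectations in (3.7) proves (3.2). ∎

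**COROLLARY 3.3.** *Suppose that assumption (A) holds, $0<\varepsilon<1$, and*
$$
N\ge C\varepsilon^{-6}\big[k(c\varepsilon^2)\,\ell+\ell^3\big]. \tag{3.9}
$$
*Then, with probability at least $1-e^{-N\varepsilon^2/32}$, every optimal solution of (1.2) is $\varepsilon LR$-optimal for (1.1). If every nonoptimal point of $\Theta$ has optimality gap greater than $\varepsilon LR$, these solutions are exactly optimal.*

*Proof.* Theorem 3.1 gives $\mathbb ED_N\le\varepsilon LR/4$. Changing one observation changes $D_N$ by at most $2LR/N$. Hence $\operatorname{Prob}(D_N>\varepsilon LR/2)\le e^{-N\varepsilon^2/32}$. ∎

We now show that the effective dimension cannot be removed from (3.9). As in Feldman's construction [7], we arrange many bad decisions, one of which is missed by the whole sample. Here, however, the distribution is prescribed, and a single function $Q$ has to recognize the decision from the translated vector alone.

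We use two known facts. An isotropic log-concave density on the line is bounded by one [12, Lemma 5.5]. For a centered normal vector, the probability of an intersection of symmetric slabs is at least the product of their probabilities (Šidák's inequality [19]).

**THEOREM 3.4.** *Suppose that $Y$ is isotropic and log-concave, $0<R\le1$, $\kappa_k\ge\eta>0$, and*
$$
1\le N\le c\,\eta^2k/\log(2/\eta). \tag{3.10}
$$
*Then there is a problem (1.1), with $L=1$, $T=-I$ and a finite set $\Theta\subset B_R$, for which (1.2) has, with probability at least $1/2$, an optimal solution with optimality gap at least $c\eta^4R$.*

*Proof.* Note that $k\le n$, and that $\eta^2k/\log(2/\eta)$ is as large as we wish if $c$ in (3.10) is small. Put $h:=R^2/(4k)$ and $\rho:=R/2=\sqrt{hk}$. Let $\Pi$ project onto $k$ leading eigenvectors of $K_h$.

Set $\theta:=Y+\sqrt h\gamma$ and $G(\theta):=\theta-\mathbb E[Y\mid\theta]$. Its Jacobian is $I-h^{-1}\operatorname{Cov}(Y\mid\theta)$, so $G$ is 1-Lipschitz by (3.4). Define
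$$
v:=\sqrt h\,\Pi\gamma,\qquad H(z):=\Pi\,\mathbb E\,G\big(z+\sqrt h(I-\Pi)\gamma\big).
$$
Then $H$ is 1-Lipschitz, $\Pi G(\theta)=\mathbb E[v\mid\theta]$, and $H(Y+v)=\mathbb E[\Pi G(\theta)\mid Y,v]$. By Jensen's inequality, the mean of a convex function of $H(Y+v)$ is at most the mean of that function of $v$. For $S:=\langle v,H(Y+v)\rangle$ we obtain
$$
\mathbb ES=h\operatorname{tr}(\Pi K_h)\ge\eta\rho^2,\qquad \mathbb ES^2\le\mathbb E\|v\|^4\le3\rho^4.
$$
The Paley–Zygmund inequality gives $\operatorname{Prob}(S\ge\eta\rho^2/2)\ge\eta^2/12$. Moreover, $\mathbb E\exp(\|v\|^2/(4h))=2^{k/2}$. Thus each of $\|v\|$ and $\|H(Y+v)\|$ exceeds $2\rho$ with probability at most $e^{-k/2}$.

Put $p:=\eta^2/24$. Call a value of $v$ *good* if $\|v\|\le R$ and $\operatorname{Prob}(S\ge\eta\rho^2/2\mid v)\ge p$. The good values have probability at least $p/2$.

Let $M:=\lceil e^{\eta^2k/1024}\rceil$. Independently draw $v_1,\dots,v_M$ from the law of $v$ conditioned to be good, and $w_1,\dots,w_M$ from $N(0,I/n)$. Except with probability $2Me^{-n/4}$, all $\|w_i\|$ lie in $[1/2,2]$. With $a:=p/16$, take $f_0:=0$, $\Theta:=\{0,v_1,\dots,v_M\}$ and
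$$
Q(z):=\max_{i\le M}\min\Big\{\frac{[\langle v_i,H(z)\rangle-\eta\rho^2/4]_+}{R},\ \frac{[\,|\langle w_i,z-v_i\rangle|-a\,]_+}{2},\ R\Big\}.
$$
When the norms of the $w_i$ are as stated, $Q$ is 1-Lipschitz and $\operatorname{Prob}_Y(|\langle w_i,Y\rangle|\le2a)\le8a=p/2$. Therefore
$$
f(v_i)\ge\tfrac p2\min\{\eta R/16,\ a/2\}\ge c_1\eta^4R,\qquad i=1,\dots,M, \tag{3.11}
$$
with an absolute constant $c_1>0$.

Put $s_j:=\|Y^j\|/\sqrt n$. With probability at least $0.95$ we have $\sum_js_j^2\le20N$. For such a sample, Šidák's inequality and (3.10) give
$$
\operatorname{Prob}_{w_i}\big(|\langle w_i,Y^j\rangle|\le a\text{ for all }j\big)\ge\prod_j\frac{a}{3\max\{1,s_j\}}\ge\Big(\frac{a}{3e^{10}}\Big)^N\ge M^{-1/2}.
$$
So, with probability at least $0.9$, some index $i$ has this property. Let $\iota$ be the first such index, or $1$ if there is none. It is independent of $v_1,\dots,v_M$.

Consider a point $z=Y^j+v_\iota$. It is independent of the remaining vectors $v_i$, and $\|H(z)\|\le4\rho$ except with probability $(2/p)e^{-k/2}$. By the normal tail bound, the probability that $\langle v_i,H(z)\rangle>\eta\rho^2/4$ for some $i\ne\iota$ is at most
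$$
(2/p)\big(e^{-k/2}+Me^{-\eta^2k/512}\big)\le e^{-\eta^2k/2000}=:q.
$$
The same bound, over all $i$, holds at an independent point $z=Y$, because $\|H(Y)\|\le\|H(Y+v)\|+2\rho$ for good $v$.

It follows that $\hat f_N(v_\iota)=0$ with probability at least $0.9-Nq$, and that $\mathbb Ef(0)\le qR$. Hence, with probability at least $1/2$, three things hold together: (3.11) and the Lipschitz bound, $f(0)\le100qR\le c_1\eta^4R/2$, and $\hat f_N(v_\iota)=0$. By Fubini's theorem we can fix the $v_i,w_i$ so that the first two hold and the third has probability at least $1/2$. Since $Q\ge0$, the point $v_\iota$ is then optimal for (1.2). ∎

For a given distribution and radius $R$, let $N(\varepsilon)$ be the least sample size from which onward, in every problem (1.1), all optimal solutions of (1.2) are $\varepsilon LR$-optimal with probability greater than $1/2$. For isotropic log-concave $Y$, $R\le1$ and $\varepsilon\le c$, the two results give
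$$
\frac{c\sqrt\varepsilon}{\log(1/\varepsilon)}\big[k(C\varepsilon^{1/4})-1\big]\ \le\ N(\varepsilon)\ \le\ \frac{C}{\varepsilon^{6}}\big[k(c\varepsilon^2)\,\ell+\ell^3\big]. \tag{3.12}
$$
In particular, along a sequence of such distributions, $N(\varepsilon)$ is polylogarithmic in $n$ for every fixed $\varepsilon$ if and only if $k(\eta)$ is polylogarithmic in $n$ for every fixed $\eta$.

## 4. Examples.

### 4.1. Distributions with bounded effective dimension.

**PROPOSITION 4.1.** *Suppose that one of the following holds:*

(i) *the components of $Y$ are independent and have densities of total variation at most $b$;*

(ii) *$Y$ is isotropic, log-concave and invariant under sign changes of its components, and $b:=1$;*

(iii) *$Y$ is the sum of an arbitrary integrable vector and an independent log-concave vector whose Fisher information matrix is at most $b^2I$.*

*Then the conclusions of Corollary 3.3 hold for*
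$$
N\ge C\big(\varepsilon^{-10}b^2R^2\,\ell+\varepsilon^{-6}\ell^3\big). \tag{4.1}
$$

*Proof.* It suffices to verify (A) with $\|K_h\|\le Cb\sqrt h$, since then $k(\eta)\le1+Cb^2R^2/\eta^2$.

First let $Y$ be uniform on an interval of length $\lambda\sqrt h$. Denote the standard normal density and distribution function by $\varphi$ and $F$. For $\lambda\ge1$,
$$
\mathbb E\hat\gamma^2=\frac2\lambda\int_{-\infty}^{\lambda/2}\frac{[\varphi(t)-\varphi(t-\lambda)]^2}{F(t)-F(t-\lambda)}\,dt\le\frac4\lambda\int_{-\infty}^{\infty}\frac{\varphi(t)^2}{F(t)}\,dt=\frac C\lambda.
$$
Here we used $F(t-\lambda)\le F(t)/2$ for $t\le\lambda/2$, which follows from log-concavity of $F$. For $\lambda<1$ the bound $C/\lambda$ is trivial.

Now let $Y$ have a lower semicontinuous density $g$ on the line, of total variation at most $b$. Choose $(Y,s)$ uniformly under the graph of $g$, and let $\mathcal I$ be the component of $\{g>s\}$ containing $Y$. Given $\mathcal I$, the variable $Y$ is uniform on $\mathcal I$. The mean $\mathbb E|\mathcal I|^{-1}$ equals the integral over $s$ of the number of components, which is at most $b/2$ by the coarea formula. Conditioning on $\mathcal I$ therefore gives $\mathbb E\hat\gamma^2\le Cb\sqrt h$.

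In case (i), let $\Lambda$ consist of these intervals, chosen independently for each component. Then $K_h$ is diagonal, and the bound follows.

In case (ii), $K_h$ is diagonal by symmetry. Its $i$-th entry can only increase if we also condition on the other components of $Y$ and on the interval constructed from the conditional density of $Y_i$. That density is even and unimodal, so its total variation is twice its value at zero. The mean of this value is the marginal density of $Y_i$ at zero, which is at most one.

In case (iii), let $\Lambda$ be the arbitrary summand. Then $-\hat\gamma/\sqrt h$ is a conditional expectation of the score of the log-concave summand. Thus $\|K_h\|\le\min\{1,hb^2\}\le b\sqrt h$. ∎

Some dependence on $n$ is necessary in (4.1), as a variant of an example in [16] shows. Let $Y$ be uniform on $[0,1]^n$, $f_0=0$, $Q(Y-x)=\max_i[x_i-Y_i]_+$ and $\Theta=\{x\ge0:\sum_ix_i\le1\}$. The optimal value is zero, and $f(e_i/2)=1/8$. If $N\le\log_2n$, then with probability at least $1-1/e$ some component $i$ exceeds $1/2$ in all observations. The point $e_i/2$ is then optimal for (1.2).

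### 4.2. A convex body with large effective dimension.

Log-concavity and isotropy alone do not give a polylogarithmic sample size. For $d\ge3$ put $s:=\sqrt{2d+3}$, and let $(y_0,y',y'')\in\mathbb R\times\mathbb R^d\times\mathbb R^d$ be uniform on the convex body
$$
\sqrt2\,\|y'\|\le s-y_0,\qquad \sqrt2\,\|y''\|\le s+y_0.
$$
The density of $y_0/s$ is proportional to $(1-t^2)^d$, and direct calculation shows that the vector is isotropic. Consider
$$
g(y):=y_0+(\|y'\|-\|y''\|)/\sqrt2.
$$
This is half the difference of the slacks in the two constraints. Given $y_0$, each relative slack has second moment $2/[(d+1)(d+2)]$. Hence $\mathbb Eg(y)^2\le2/(d+1)$.

Take $h=1/(4d)$. We have $\mathbb E\|y'\|^{-2}\le C/d$ and
$$
\big|\,\|y'+\sqrt h\gamma'\|-\|y'\|\,\big|\le\frac{2\sqrt h\,|\langle y',\gamma'\rangle|+h\|\gamma'\|^2}{\|y'\|},
$$
and similarly for $y''$. It follows that $\mathbb E\,g(y+\sqrt h\gamma)^2\le C/d$. On the other hand,
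$$
\mathbb E[\hat\gamma_0\,g(y+\sqrt h\gamma)]=\mathbb E[\gamma_0\,g(y+\sqrt h\gamma)]=\sqrt h.
$$
By the Cauchy–Schwarz inequality, $\mathbb E\hat\gamma_0^2\ge c$.

Let $Y$ consist of $d$ independent copies of this vector, so that $n=d(2d+1)$, and let $R=1$. The matrix $K_h$ is block diagonal, and therefore $\kappa_d\ge c$. By Theorem 3.4, a fixed accuracy can require a sample size of order at least $\sqrt n$.

### 4.3. Independent discrete components.

Finally we return to the setting of [18]: independent discrete components, convex piecewise linear recourse and a polyhedral feasible set. The construction again adapts the idea of [7].

**PROPOSITION 4.2.** *Let $Y$ be uniform on $\{-1,1\}^n$ and $1\le N\le cn$. There is a problem (1.1), with a convex piecewise linear 4-Lipschitz function $Q$, $T=-I$ and a polytope $\Theta\subset B_2$, for which (1.2) has, with probability at least $1/2$, an optimal solution with optimality gap at least $c$.*

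*Proof.* Put $\delta:=10^{-4}$. Draw a set $V$ of $\lceil e^{c_0n}\rceil$ independent $N(0,I/n)$ vectors, and suppose that $N\le c_0n/2$. Write $|v|\circ y$ for the vector with components $|v_i|y_i$. If $c_0$ is small and $n$ is large, Bernstein's inequality and a union bound show that, with probability at least $0.9$,
$$
\big|\|v\|^2-1\big|\le\delta,\quad\|v\|_\infty\le\delta,\quad\big|\langle|v'|\circ Y^j,v\rangle\big|\le\delta\qquad(v,v'\in V,\ j\le N),
$$
and $|\langle v,v'\rangle|\le\delta$ for distinct $v,v'\in V$. By Šidák's inequality, each $v$ satisfies
$$
|\langle v,Y^j\rangle|\le1,\qquad j=1,\dots,N, \tag{4.2}
$$
with conditional probability at least $e^{-N}$. So some $v\in V$ satisfies (4.2) with probability at least $0.9$. Fix $V$ for which all these properties hold with probability at least $1/2$.

Let $f_0:=0$ and $\Theta:=\operatorname{conv}(V\cup\{0\})$. Let $Q(z)$ be the maximum of zero and the affine functions
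$$
\langle v'+2|v'|\circ y,\ z-y\rangle-\tfrac12,\qquad v'\in V,\quad y\in\{-1,1\}^n,\quad|\langle v',y\rangle|\ge3.
$$
The $i$-th coefficient of such a function has the sign of $y_i$ and modulus between $|v_i'|$ and $3|v'_i|$. Thus $Q$ is 4-Lipschitz and vanishes on the cube, and the optimal value is $f(0)=0$.

For $v\in V$, the Berry–Esseen theorem gives $\operatorname{Prob}(|\langle v,Y\rangle|\ge3)\ge0.002$. By symmetry, $\langle|v|\circ Y,v\rangle\ge0$ on at least half of this event. There the affine function indexed by $(v,Y)$ shows that $Q(Y+v)\ge1/2-\delta$. Hence $f(v)\ge c$.

Now let $v$ satisfy (4.2), and evaluate the function indexed by $(v',y)$ at $Y^j+v$. Let $D$ be the sum of $|v'_i|$ over the indices with $y_i\ne Y^j_i$. The value is at most
$$
-2D+\langle v',v\rangle+2\delta+4\delta D-\tfrac12.
$$
This is negative if $v'\ne v$. If $v'=v$, then $2D\ge|\langle v,y-Y^j\rangle|\ge2$, and it is again negative. So $\hat f_N(v)=0$, and $v$ is optimal for (1.2). ∎

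## 5. Conclusions.

Slow growth of the sample size with the number of random variables does not require separability, or even convexity. For fixed $R$ and relative accuracy, the growth is polylogarithmic for every Lipschitz recourse function when the right-hand side has independent components with densities of uniformly bounded variation. For isotropic log-concave distributions and $R\le1$, (3.12) determines when the growth is polylogarithmic. Discrete distributions give exact solutions for sufficiently large $N$ under the assumptions of [18], yet their dependence on $n$ can be linear.

Several questions remain open. The powers of $\varepsilon$ in (3.12) do not match, and for independent components there is a gap between $\log n$ and $\log^3n$. We do not know the largest effective dimension of an isotropic log-concave distribution. The function in Theorem 3.4 need not be convex, and the one in Proposition 4.2 has exponentially many pieces, so better estimates may hold for linear second stage problems of moderate size.
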